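\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hb}{\overline{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\KL}{KL}

\title{NC1 versus NC2 under Label Smoothing:\\ Sharp Worst-Case Bounds for the Optimal Last Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label smoothing has been observed to give a smaller value of the neural collapse metric NC2 than cross-entropy at the same within-class variability NC1. Here NC2 is the distance of the normalized class-mean logits from a simplex equiangular tight frame (ETF). This paper determines how much of that observation can be guaranteed. We allow arbitrary balanced features with $K\ge3$ affinely independent class means, and assume that the last layer is optimal for them. With smoothing parameter $0<\delta\le1/2$ and no weight decay on that layer, we prove that the worst-case NC2 at $NC_1\le\epsilon$ is, up to absolute constants,
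\[
\min\Big\{1,\ \frac{K^{3/2}\log(K/\delta)}{\delta\log(1/\delta)}\,\epsilon\Big\}.
\]
For fixed $\delta$ and $K\to\infty$ we obtain the exact limiting curve. In the same setting, no continuous coercive loss has a slope below $(1-O(1/K))\sqrt K$, and the square loss attains this slope. Finally, neither label smoothing nor cross-entropy dominates the other. Cross-entropy can keep NC2 bounded away from zero at $NC_1=0$, for every positive weight decay. On other, nearly collapsed features with $K\to\infty$ and small weight decay, cross-entropy aligns the logits with the ETF, while label smoothing makes them asymptotically orthogonal to it.
\end{abstract}

\section{Introduction}

Label smoothing \citep{szegedy,muller} replaces each one-hot target by a mixture of that target and the uniform distribution. \citet{guo} compared it with ordinary cross-entropy through the metrics of neural collapse. On four datasets they found that, at equal levels of NC1, label smoothing gives a smaller NC2. They attributed this to the fact that the smoothed loss of a single sample is minimized only when its non-target logits are equal. That fact describes a perfect fit. It gives no estimate when the samples compete for one linear classifier, which is the situation in which NC1 is positive.

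In this paper we ask for the best bound on NC2 that label smoothing can guarantee in terms of NC1, and whether another loss can do better.

\medskip\noindent{\bf Background and Related Work}

Neural collapse \citep{papyan} describes the last layer of a classifier late in training. Two of its properties concern us:
\begin{itemize}
\item NC1: the spread of the features within a class becomes small relative to the spread between classes.
\item NC2: the class means and classifier vectors arrange themselves as a simplex equiangular tight frame (ETF). As in \citet{guo}, we measure this on their product, the matrix of class-mean logits. \citet{zhu} used the same quantity to measure duality.
\end{itemize}

In the regularized unconstrained feature model \citep{mixon,fang}, global minimizers are exactly collapsed for a large family of losses \citep{zhu,zhou}, and \citet{guo} give them in closed form under label smoothing. Both metrics vanish there, so these results cannot compare losses at a given level of NC1. Approximate collapse has been derived from near-optimal cross-entropy under norm bounds \citep{pan}, from balanced linear layers under the square loss \citep{jacot}, and by perturbing the unconstrained model \citep{tirer}. Those hypotheses constrain the features or the layers that produce them.

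The closest works fix the features and optimize only the classifier. \citet{han} and \citet{xu} do so for the square loss, where the classifier has a closed form. \citet{beck} show that logit penalties such as label smoothing lead to Fisher's discriminant when the data are Gaussian or the loss is quadratic, and argue that this remains approximately true for concentrated logits. To our knowledge, no distribution-free bound on NC2 in terms of NC1 was known for label smoothing, and no lower bound was known that applies across losses.

\medskip\noindent{\bf Our Contributions}

Throughout, the classes are balanced, their means are affinely independent, and the last layer is optimal for the features. Items 1 and 2 concern an unpenalized last layer.
\begin{enumerate}
\item We determine the worst-case NC2 under label smoothing up to absolute constants, simultaneously for all $K\ge3$, all $0<\delta\le1/2$ and all levels of NC1. For fixed $\delta$ and $K\to\infty$ we determine it exactly. The upper bound also holds with weight decay, with one additional term (Theorems~\ref{th:upper} and~\ref{th:sharp}).
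\item We prove a lower bound for every continuous coercive loss, convex or not. As NC1 tends to zero, the square loss is optimal up to a factor $1+O(1/K)$. For fixed $\delta$, label smoothing is worse by a factor of order $K\log K$ (Theorem~\ref{th:all}).
\item We show that cross-entropy with weight decay has no comparable guarantee, however small the weight decay. We also construct features on which the ordering observed by \citet{guo} is reversed when $K$ is large and the weight decay is small (Theorem~\ref{th:ce}).
\end{enumerate}

\section{Preliminaries}

\subsection{The Problem Setup}

Let $K\ge3$ and $\Pi=I_K-\one\one^\top/K$, and write $v(j)$ for the $j$-th entry of a vector $v$. A \emph{configuration} is a family of features $h_{ki}\in\R^d$, $1\le k\le K$, $1\le i\le n$, whose class means $\bar h_k$ are affinely independent. Both $n$ and $d$ are arbitrary. Let $h_G$ be the global mean and $\Hb=[\bar h_1-h_G,\dots,\bar h_K-h_G]$, so that $\Hb^\dagger\Hb=\Pi$. We write $\E$ for the average over all samples and $\E_k$ for the average over class $k$. Inside $\E$, the index $k$ is the class of the sample.

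A \emph{classifier} $V=[W^\top,b]$ maps $\tilde h=(h,1)$ to the logits $z=V\tilde h=W^\top h+b$. Classifiers are always centered: $\one^\top V=0$. For softmax losses this is automatic at an optimum with weight decay, and otherwise it only removes the shift invariance. Given losses $l_1,\dots,l_K$ and $\lambda\ge0$, a classifier is \emph{optimal} if it minimizes
\begin{equation}\label{eq:obj}
\E\, l_k(V\tilde h)+\frac\lambda2\|V\|_F^2 .
\end{equation}

\subsection{Training Losses}

For $\delta\in[0,1)$ let $y_k=(1-\delta)e_k+(\delta/K)\one$ and $l_k(z)=-\sum_j y_k(j)\log p(j)$, where $p=\mathrm{Softmax}(z)$. This is cross-entropy (CE) if $\delta=0$ and label smoothing (LS) if $\delta>0$. For LS we put
\[
q=\frac\delta K,\qquad L=\log\frac1\delta,\qquad a=\log\Big(\frac K\delta-K+1\Big).
\]
Thus $y_k=\mathrm{Softmax}(ae_k)$. The square loss is $l_k(z)=\|z-\Pi e_k\|^2$.

\subsection{Metrics for Measuring NC}

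Let $\Sigma_W=\E(h-\bar h_k)(h-\bar h_k)^\top$, $\Sigma_B=\Hb\,\Hb^\top/K$ and $B=W^\top\Hb$. The metrics of \citet{guo} are
\[
NC_1=\frac1K\tr(\Sigma_W\Sigma_B^\dagger),\qquad
NC_2=\Big\|\frac{B}{\|B\|_F}-\frac{\Pi}{\sqrt{K-1}}\Big\|_F=2\sin\frac\theta2,
\]
where $\theta$ is the angle between $B$ and $\Pi$. Orthogonality corresponds to $NC_2=\sqrt2$, and we also assign this value to $B=0$.

\section{Theoretical Analysis}

\subsection{The NC1--NC2 Frontier}

For the three losses above, (\ref{eq:obj}) is convex in $V$. The last layer is therefore optimal at every stationary point of a network, whatever its architecture. The following quantity records what this optimality implies.

\begin{definition}[Frontier]
For a loss $l$, let $\Phi_l(\epsilon)$ be the supremum of $NC_2$ over all $K$-class configurations with $NC_1\le\epsilon$ and all their optimal classifiers with $\lambda=0$. For label smoothing we write $\Phi_{K,\delta}$.
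\end{definition}

\subsection{Theoretical Results}

We begin with the guarantee that label smoothing provides. All proofs are in the Appendix.

\begin{theorem}[Linear Bound]\label{th:upper}
Let $0<\delta<1$ and $\lambda\ge0$. For any configuration, put $T=[\Hb^\dagger,\ \one/K-\Hb^\dagger h_G]$. Every LS-optimal classifier satisfies
\[
NC_2\le\frac{2K^2(a+1)}{\delta\sqrt{K-1}}\Big(\frac{2\,NC_1}{L}+\lambda\|T\|_F^2\Big).
\]
\end{theorem}

Since $NC_1$ is a variance, one might expect a bound of order $\sqrt{NC_1}$. The linear rate arises because stationarity cancels the first-order fluctuations in each class mean. The constant is large, and our main result shows that it has to be.

\begin{theorem}[Sharp Frontier]\label{th:sharp}
(i) There is an absolute constant $C$ such that, for all $K\ge3$, $0<\delta\le1/2$ and $\epsilon\ge0$,
\[
C^{-1}\min\{1,\Gamma\epsilon\}\le\Phi_{K,\delta}(\epsilon)\le C\min\{1,\Gamma\epsilon\},
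\qquad \Gamma=\frac{K^{3/2}\log(K/\delta)}{\delta\log(1/\delta)}.
\]
(ii) Fix $0<\delta\le1/2$ and $x>0$. With $\logit m=\log\frac m{1-m}$, let
\[
\sigma_\delta=\sup_{m\in(0,1),\,m\ne\delta}\ \frac{m-\delta}{\logit m-\logit\delta}.
\]
Then
\[
\lim_{K\to\infty}\Phi_{K,\delta}\Big(\frac{4\delta x}{\sigma_\delta K^{3/2}\log K}\Big)=2\sin\Big(\frac12\arctan x\Big).
\]
\end{theorem}

The extremal examples exploit a weakness in the way label smoothing equalizes logits. Lowering one non-target logit of one class costs at most $\delta/K^2$ per unit in the average loss, however far it is lowered. We displace a small fraction of class 1 so that it benefits from a lower class-1 logit on class 2. The optimal classifier then lowers that single logit by at least an amount of order $a\sqrt K$, which is the norm of the whole ETF matrix $a\Pi$. The construction is similar in spirit to those of \citet{long}, in which a few points mislead a convex loss under label noise.

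We next ask how much a different loss could gain.

\begin{theorem}[Lower Bound for Every Loss]\label{th:all}
Let $l_1,\dots,l_K$ be continuous and coercive on $\{z:\one^\top z=0\}$. Then either $\Phi_l(0)>0$, or
\[
\Phi_l(\epsilon)\ge\frac{(K-2)^{3/2}}{K}\cdot\frac{\epsilon}{1+K\epsilon}\qquad\text{for all }\epsilon>0 .
\]
The square loss satisfies $\Phi_l(\epsilon)\le\arcsin\big(K\epsilon/\sqrt{K-1}\big)$ for $\epsilon<\sqrt{K-1}/K$.
\end{theorem}

Hence no such loss improves the exponent in Theorem~\ref{th:upper}, and the best slope at $\epsilon=0$ is $(1+O(1/K))\sqrt K$. The upper bound for the square loss follows from standard least-squares algebra, as used by \citet{han} and \citet{xu}. What is new is the matching lower bound.

Cross-entropy is not coercive, so we compare it with label smoothing at positive weight decay.

\begin{theorem}[Cross-Entropy versus Label Smoothing]\label{th:ce}
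(i) For every $K\ge3$ and $\eta>0$ there is a configuration with $NC_1=0$ on which, for every $\lambda>0$, the CE-optimal classifier has
\[
NC_2^2\ge2-\frac2{\sqrt{K-1}}-\eta .
\]
On this configuration, for each fixed $\delta\in(0,1)$, the LS-optimal classifier has $NC_2=O(\lambda)$.

(ii) Fix $0<\delta\le1/2$. As $K\to\infty$, there are configurations in $\R^K$ and numbers $\lambda_K>0$ with the following properties. Every feature of class $k$ lies within $O(1/\log K)$ of $e_k$, and $NC_1=o(K^{-3/2})$. The CE-optimal classifier has $NC_2\to0$, uniformly over $\lambda>0$. The LS-optimal classifiers have $NC_2\to\sqrt2$, uniformly over $0\le\lambda\le\lambda_K$.
\end{theorem}

Part (i) and Theorem~\ref{th:upper} give a precise sense in which label smoothing enforces NC2 and cross-entropy does not. Part (ii) shows that this advantage cannot be strengthened to a comparison on every set of features. By Theorem~\ref{th:all}, the unpenalized square loss also has $NC_2\to0$ on the features of part (ii). With many classes, label smoothing therefore need not behave like a quadratic loss, even when all features are tightly concentrated.

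\section{Discussion}

We determined how well NC1 controls NC2 when the last layer is optimal and unpenalized. Label smoothing gives linear control, but for fixed $\delta$ the control begins only when NC1 falls to order $K^{-3/2}/\log K$. The square loss gives linear control with an essentially optimal slope.

These are worst-case statements, and they do not conflict with the measurements of \citet{guo}. Our examples prescribe the features, although the failure of label smoothing in Theorem~\ref{th:ce}(ii) also occurs at global minimizers of a two-layer linear network (Remark~\ref{rem:net}). The metric NC2 concerns the product $W^\top\Hb$ and not its factors: in Theorem~\ref{th:ce}(i), label smoothing drives it to zero while the class means are nearly collinear. We have not determined the sharp dependence on weight decay, nor the effect of a last layer that is only approximately optimal.

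\appendix

\section{Basics}

\subsection{The Metrics}

For a sample of class $k$ let $\xi=\Hb^\dagger(h-\bar h_k)$. Since $\Sigma_B^\dagger=K(\Hb^\dagger)^\top\Hb^\dagger$ and $\Hb^\dagger\Hb=\Pi$,
\begin{equation}\label{eq:xi}
NC_1=\E\|\xi\|^2,\qquad \E_k\xi=0,\qquad \one^\top\xi=0,\qquad T\tilde h=e_k+\xi .
\end{equation}
Let $Z=[\E_1z,\dots,\E_Kz]$. Then $B=Z\Pi=\Pi Z\Pi$ and $\tr B=\tr Z$. Write $B=\alpha\Pi+B_\perp$ with $\alpha=\tr B/(K-1)$. Then
\[
\cos\theta=\frac{\alpha\sqrt{K-1}}{\|B\|_F},\qquad\cot\theta=\frac{\alpha\sqrt{K-1}}{\|B_\perp\|_F}.
\]
For any $\beta>0$, the triangle inequality gives
\begin{equation}\label{eq:tri}
NC_2\le\frac{2\|B-\beta\Pi\|_F}{\beta\sqrt{K-1}}.
\end{equation}

Every LS-optimal classifier has $\alpha\ge0$. Indeed, for centered $z$, Jensen's inequality gives $l_k(z)\ge\log K-(1-\delta)z(k)$. The objective is thus at least $\log K-(1-\delta)\tr B/K$, while $V=0$ achieves $\log K$.

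\subsection{The Residual of One Sample}

Consider a sample of class $k$ under LS, with prediction $p$. Using entrywise operations, and with $\phi(t)=e^t-1-t$, define
\[
r=p-y_k,\qquad w=\log(p/y_k),\qquad \rho=r-y_k\odot w=y_k\odot\phi(w),\qquad J=\langle r,w\rangle .
\]
Then $z=\Pi(ae_k+w)$ and $J=\KL(p\|y_k)+\KL(y_k\|p)$. The entries of $\rho$ are nonnegative, and their sum is $\KL(y_k\|p)\le J$.

Let $m=1-p(k)$ and $m_*=(K-1)q$. Let $\pi$ be $p$ conditioned on the non-target classes, and let $u$ be the uniform distribution on those classes. Substituting $p(j)=m\pi(j)$ and $q=m_*u(j)$ for $j\ne k$ gives
\begin{gather}
J=\underbrace{(m-m_*)(\logit m-\logit m_*)}_{J_0}+\underbrace{m\KL(\pi\|u)}_{J_1}+\underbrace{m_*\KL(u\|\pi)}_{J_2},\notag\\
\|r\|^2=\tfrac K{K-1}(m-m_*)^2+m^2\|\pi-u\|^2.\label{eq:r}
\end{gather}
Note that $J_1,J_2\ge0$ and $J_0\ge(m-m_*)\log(m/m_*)\ge0$.

\begin{lemma}\label{lm:r}
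For $0<\delta<1$ we have $\|r\|^2\le2J/L$.
\end{lemma}

\begin{proof}
For $0<s\le1$ and $0<t\le\delta$ with $s\neq t$,
\[
\frac{s-t}{\log s-\log t}=\int_0^1s^vt^{1-v}\,dv\le\int_0^1\delta^{1-v}\,dv\le\frac1L .
\]
Hence $r(j)^2\le r(j)w(j)/L$ for $j\ne k$. These terms sum to at most $J/L$, because $r(k)w(k)\ge0$. Likewise $r(k)^2=(m-m_*)^2\le J_0/L$.
\end{proof}

\subsection{One-Outlier Configurations}

Let $c\in\R^K$ satisfy $\one^\top c=1$, put $g=c-e_1$, and let $\mu\in(0,1)$ be rational with $1+\mu g(1)>0$. In the configuration $\mathcal C(c,\mu)$, a fraction $\mu$ of class 1 has the feature $c$. Every other sample has the feature $e_k$, where $k$ is its class.

The matrix of class means is $A=I+\mu ge_1^\top$. It is invertible, and $Ag=(1+\mu g(1))g$. As $\Hb=A\Pi$, we have $\Hb^\dagger g=g/(1+\mu g(1))$. Let $z_k$ be the logit vector at $e_k$. The centered matrix $U=[z_1,\dots,z_K]$ can be chosen freely, and the logit vector at $c$ is $z_0=Uc$. Thus
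\begin{equation}\label{eq:one}
NC_1=\frac{\mu(1-\mu)\|g\|^2}{K(1+\mu g(1))^2},\qquad B=UA\Pi .
\end{equation}
For $\lambda=0$, the objective multiplied by $K$ is
\begin{equation}\label{eq:oneobj}
\mu\, l_1(Uc)+(1-\mu)\,l_1(z_1)+\sum_{k\ge2}l_k(z_k).
\end{equation}
Under LS this is strictly convex and coercive in the centered matrix $U$, so the minimizer is unique. Write $p_k$ and $r_k$ for the prediction and residual at $z_k$, with $r_0=p_0-y_1$. The stationarity conditions are
\begin{equation}\label{eq:kappa}
p_k=y_k+\kappa_kr_0,\qquad\kappa_1=-\frac{\mu c(1)}{1-\mu},\qquad\kappa_k=-\mu c(k)\quad(k\ge2).
\end{equation}

\section{Proof of Theorem \ref{th:upper}}

\begin{proof}
The gradient of (\ref{eq:obj}) at a centered classifier is itself centered, so optimality gives
\begin{equation}\label{eq:stat}
\E[r\tilde h^\top]+\lambda V=0 .
\end{equation}
Take the inner product with $V-aT$. Since $\one^\top r=0$, we have $\langle r,z-ae_k\rangle=J$, and (\ref{eq:xi}) yields
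\begin{equation}\label{eq:energy}
\mathcal J:=\E J+\lambda\|V\|_F^2=a\big(\E\langle r,\xi\rangle+\lambda\langle V,T\rangle\big).
\end{equation}
Put
\[
\nu=\frac{2NC_1}L+\lambda\|T\|_F^2,\qquad S=\E\big[\|r\|\,\|\xi\|\big]+\lambda\|V\|_F\|T\|_F .
\]
Lemma~\ref{lm:r} and the Cauchy--Schwarz inequality give $S\le\sqrt{\mathcal J\nu}$, and (\ref{eq:energy}) gives $\mathcal J\le aS$. Therefore $\mathcal J\le a^2\nu$ and $S\le a\nu$.

Multiplying (\ref{eq:stat}) on the right by $T^\top$ gives
\[
\tfrac1K[\E_1r,\dots,\E_Kr]=-\E[r\xi^\top]-\lambda VT^\top ,
\]
and the right side has Frobenius norm at most $S$. Let $X$ and $Y$ be the matrices whose $k$-th columns are $(\E_kr)/y_k$ and $(\E_k\rho)/y_k$. Recall that $w=(r-\rho)/y_k$ and that all entries of $y_k$ are at least $q$. Hence
\begin{equation}\label{eq:XY}
B-a\Pi=\Pi(X-Y)\Pi,\qquad\|X\|_F\le\frac{Ka\nu}q,\qquad\|Y\|_F\le\sum_{j,k}Y_{jk}\le\frac{Ka^2\nu}q .
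\end{equation}
The theorem follows from (\ref{eq:tri}) with $\beta=a$.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}

\subsection{Main Argument}

We use three lemmas that are proved in Section~\ref{sec:support}. We also use Theorem~\ref{th:all}, whose proof is independent of this section.

\begin{proof}[Proof of part (i)]
For $\delta\le1/2$ we have $a\ge\max\{L,\log4\}$ and $a\asymp\log(K/\delta)$. The upper bound therefore follows from Theorem~\ref{th:upper} and $NC_2\le2$.

\textbf{Reduction to one example.} For the lower bound at a given pair $(K,\delta)$, it suffices to find one configuration and optimal classifier with
\begin{equation}\label{eq:goal}
NC_1\le C_1/\Gamma,\qquad\sqrt{K-1}\,\max\{a,\alpha\}\le C_1\|B_\perp\|_F ,
\end{equation}
where $C_1$ is an absolute constant. For each rational $\beta\in(0,1]$, Lemma~\ref{lm:dilute} then gives an example with $NC_1\le\beta C_1/\Gamma$ and $\cot\theta\le C_1/\beta$. Letting $\beta$ increase to $\min\{1,\Gamma\epsilon/C_1\}$ proves the claim.

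\textbf{Many classes.} Apply Lemma~\ref{lm:main} with $x=1$ and $m_0=\eta=1/4$. Since $D\asymp L$ there, (\ref{eq:goal}) holds for all $\delta\le1/2$ once $K$ exceeds an absolute constant $K_0$.

\textbf{Few classes and small $\delta$.} Let $K\le K_0$ and $\delta\le1/40$, so that $\Gamma\asymp1/\delta$. Take $\mathcal C(2e_3-e_2,\mu)$ with $4q\le\mu\le5q$. By (\ref{eq:one}), $NC_1=O(\delta)$. By (\ref{eq:kappa}), $0<p_2(1)=q+\mu r_0(1)$. Hence $r_0(1)>-1/4$, so $p_0(1)>1/2$ and $z_0(1)>z_0(3)$. Moreover,
\[
p_3(1)=q-2\mu r_0(1)<3q,\qquad p_3(3)\ge y_3(3)-2\mu\ge y_3(3)/2 .
\]
Thus $z_3(3)-z_3(1)\ge a-\log6\ge a/2$. Since $B(e_3-e_2)=z_3-z_2=z_0-z_3$,
\[
a/2\le(e_1-e_3)^\top B(e_3-e_2)\le-\alpha+2\|B_\perp\|_F .
\]
As $\alpha\ge0$ and $K\le K_0$, this gives (\ref{eq:goal}).

\textbf{The remaining range.} If $K\le K_0$ and $1/40<\delta\le1/2$, then $\Gamma\asymp1$. Theorem~\ref{th:upper} gives $\Phi_{K,\delta}(0)=0$, so the lower bound follows directly from Theorem~\ref{th:all}.
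\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\epsilon=4\delta x/(\sigma_\delta K^{3/2}\log K)$, and note that $a/\log K\to1$.

\textbf{Upper bound.} Suppose $NC_1\le\epsilon$. By (\ref{eq:energy}) and Lemma~\ref{lm:largeK},
\[
\E J_2\le\E\Big[a\|r\|\,\|\xi\|-\frac{\|r\|^2}{\sigma_\delta+o(1)}\Big]\le\frac{\sigma_\delta+o(1)}4\,a^2\epsilon .
\]
Also $\E J\le a^2\nu=O(a^2\epsilon)$. By Lemma~\ref{lm:largeK} again, the off-diagonal part of $Y$ in (\ref{eq:XY}) has Frobenius norm at most
\[
\frac Kq\big(\E J_2+o(1)\,\E J\big)\le(x+o(1))\,a\sqrt K .
\]
The diagonal part has norm at most $2K\,\E J=o(a\sqrt K)$, and $\|X\|_F=O(\sqrt K)$. Hence $\|B_\perp\|_F\le(x+o(1))a\sqrt K$. Furthermore $|\langle X,\Pi\rangle|=O(K)$ and $|\langle Y,\Pi\rangle|\le\sum_{j,k} Y_{jk}=O(a\sqrt K)$, so $\alpha=(1+o(1))a$. Thus $\theta\le\arctan x+o(1)$, uniformly over the configurations.

\textbf{Lower bound.} Fix $0<x'<x$. The derivative of the logistic function is even and decreases on $[0,\infty)$, and $\logit\delta\le0$. The supremum defining $\sigma_\delta$ may therefore be restricted to $m>\delta$. Choose $m_0\in(0,1-\delta)$ such that $D=\logit(\delta+m_0)-\logit\delta$ satisfies $x'D/m_0<x/\sigma_\delta$. Apply Lemma~\ref{lm:main} with $x'$ in place of $x$ and a sufficiently small $\eta$. For large $K$ it gives $NC_1\le\epsilon$ and $\cot\theta\le1/x'+o(1)$. Now let $x'\uparrow x$.
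\end{proof}

\subsection{Supporting Lemmas}\label{sec:support}

\begin{lemma}[Main Construction]\label{lm:main}
Fix $x>0$ and $0<\eta\le1/4$. For $0<\delta\le1/2$ and $\eta\le m_0\le1-\delta-\eta$, put $D=\logit(\delta+m_0)-\logit\delta$. Then $D\asymp L$. As $K\to\infty$, there is a one-outlier configuration with
\[
\|g\|=(2+o(1))\frac Da,\qquad NC_1=(4+o(1))\frac{x\delta D}{m_0aK^{3/2}},
\]
whose LS-optimal classifiers at $\lambda=0$ satisfy, for some $M\ge(x-o(1))a\sqrt K$,
\[
\|B_\perp\|_F=(1+o(1))M,\qquad\alpha\sqrt{K-1}=a\sqrt{K-1}+o(M).
\]
All estimates are uniform in $\delta$ and $m_0$.
\end{lemma}

\begin{proof}
Implied constants depend only on $x$ and $\eta$. We have $D\ge4\eta$ and $D=L+O(1)$, so $D\asymp L$. Also $a=\log K-\logit\delta+O(1/K)$. Set
\[
t=\frac{2D}a,\qquad s=(1+O(1/K))\frac{D}{xa\sqrt K},\qquad\gamma=\frac{t+s}{K-2},\qquad\mu=\frac q{sm_0},
\]
where $s$ is chosen so that $\mu$ is rational. Take $c=(1-t,-s,\gamma,\dots,\gamma)^\top$. Then $1/\log K\lesssim t\lesssim1$ and
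\[
\mu\le\frac\mu{qK}=O\Big(\frac{\log K}{\sqrt K}\Big),\qquad\frac{\mu\gamma}q=O(K^{-1/2}),\qquad\|c\|_1=O(1),\qquad\|g\|=(1+o(1))t .
\]
So $\mathcal C(c,\mu)$ is defined for large $K$, and (\ref{eq:one}) gives the stated value of $NC_1$.

\textbf{The outlier's residual.} By uniqueness and symmetry, $p_0(3)=\dots=p_0(K)$. We claim that $p_0(2)\le p_0(3)$. If not, then $r_0(2)>r_0(3)$. For every $k$ we have $c(k)\kappa_k\le0$ and $c(k)(y_k(2)-y_k(3))\le0$. So (\ref{eq:kappa}) gives $c(k)(p_k(2)-p_k(3))\le0$, and hence $c(k)(z_k(2)-z_k(3))\le0$. Summing over $k$ gives $z_0(2)\le z_0(3)$, a contradiction. Consequently $|r_0(j)|\le1/(K-2)$ for $j\ge2$. Trivially $|r_0(1)|\le1$.

\textbf{All logits but one are nearly fitted.} By (\ref{eq:kappa}),
\[
w_k(j):=\log\frac{p_k(j)}{y_k(j)}=\log\Big(1+\frac{\kappa_kr_0(j)}{y_k(j)}\Big).
\]
Here $\kappa_1=O(\mu)$, $\kappa_2=q/m_0$, and $\kappa_k=O(qK^{-1/2})$ for $k\ge3$. Therefore:
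\begin{itemize}
\item $w_1(j)=O(\log K/\sqrt K)$ for all $j$;
\item $w_2(j)=O(1/K)$ for $j\ge2$;
\item for $k\ge3$, $w_k(1)=O(K^{-1/2})$ and $w_k(j)=O(K^{-3/2})$ for $j\ge2$.
\end{itemize}
With $M=-w_2(1)$, it follows that
\begin{equation}\label{eq:U}
U=\Pi(aI-Me_1e_2^\top+\Delta),\qquad\|\Delta\|_F=O(\log K),\qquad\max_{j,k}|\Delta_{jk}|=o(1).
\end{equation}

\textbf{The remaining logit is very negative.} Since $0<p_2(1)=q(1+r_0(1)/m_0)$, we have $r_0(1)>-m_0$. Hence $p_0(1)>1-\delta-m_0$ and $p_0(3)<(\delta+m_0)/(K-2)$, so
\[
z_0(1)-z_0(3)\ge\log(K-2)-\logit(\delta+m_0)=a-D-o(1).
\]
On the other hand, $z_0=Uc$ and (\ref{eq:U}) give
\[
z_0(1)-z_0(3)=a(1-t-\gamma)+sM+o(1)=a-2D+sM+o(D).
\]
Thus $sM\ge(1-o(1))D$, that is, $M\ge(x-o(1))a\sqrt K$.

Finally, $\|U\|_{\rm op}=O(M)$ and $\mu\|g\|=o(1)$. By (\ref{eq:one}) and (\ref{eq:U}), $B$ is within $o(M)$ of $a\Pi-M\Pi e_1e_2^\top\Pi$ in Frobenius norm. The matrix $\Pi e_1e_2^\top\Pi$ has norm $1-1/K$ and trace $-1/K$, which gives the last two claims.
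\end{proof}

\begin{lemma}[Dilution]\label{lm:dilute}
Suppose a configuration with $NC_1=\epsilon_0$ has an LS-optimal classifier at $\lambda=0$ with matrix $B$. For every rational $\beta\in(0,1]$, some configuration with $NC_1=\beta\epsilon_0$ has an LS-optimal classifier at $\lambda=0$ with matrix $(1-\beta)a\Pi+\beta B$.
\end{lemma}

\begin{proof}
Represent each old sample by the pair $(v,z)$, where $v=e_k+\xi$ and $z$ is its logit vector. Let a fraction $\beta$ of the new class $k$ consist of equally many copies of each old pair of that class. Let the rest consist of the pair $(e_k,a\Pi e_k)$. The class means of $z$ are now the columns of $Z'=(1-\beta)a\Pi+\beta Z$.

Give each pair the feature $h'=(v,z-Z'v)\in\R^{2K}$. The class means are $(e_k,0)$, so $NC_1=\E\|v-e_k\|^2=\beta\epsilon_0$. The centered classifier $(v,v')\mapsto Z'v+\Pi v'$ outputs $z$ on every sample. Its residual vanishes on the added samples. On the old samples, $h'$ is an affine function of the old feature by (\ref{eq:xi}). Hence (\ref{eq:stat}) holds for the new configuration, and the classifier is optimal by convexity. Its matrix is $Z'\Pi=(1-\beta)a\Pi+\beta B$.
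\end{proof}

\begin{lemma}[Residuals with Many Classes]\label{lm:largeK}
Fix $0<\delta\le1/2$, and let $\rho'$ be the restriction of $\rho$ to the non-target classes. As $K\to\infty$, uniformly in $p$,
\[
\|r\|^2\le(\sigma_\delta+o(1))(J_0+J_1),\qquad\|\rho'\|\le J_2+o(1)\,J .
\]
\end{lemma}

\begin{proof}
Write $\KL(\pi\|u)$ as the sum of the terms $\pi(j)\log\frac{\pi(j)}{u(j)}-\pi(j)+u(j)$. If $\pi(j)\le(K-1)^{-1/2}$, Taylor's theorem bounds the $j$-th term below by $\frac12\sqrt{K-1}\,(\pi(j)-u(j))^2$. Otherwise the term is at least $(\frac12\log(K-1)-1)\pi(j)$, and $\pi(j)\ge(\pi(j)-u(j))^2$. So there are positive numbers $\eta_K\to0$ such that, for large $K$,
\[
\|\pi-u\|^2\le\eta_K\KL(\pi\|u).
\]
By (\ref{eq:r}), $\|r\|^2\le\frac K{K-1}\sigma_{m_*}J_0+\eta_KJ_1$. The number $\sigma_\delta$ is a supremum of secant slopes of the logistic function based at $\logit\delta$. That function has a Lipschitz derivative, so $\sigma_\delta$ is continuous in $\delta$. Since $m_*\to\delta$, the first claim follows.

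For the second claim, direct expansion gives
\[
\rho'=q\,\phi\Big(\log\frac m{m_*}\Big)\one+(m-m_*)(\pi-u)+q\,\phi\Big(\log\frac\pi u\Big).
\]
Since $\phi(t)\le t(e^t-1)$, the first vector has norm at most $J_0/\sqrt{K-1}$. The third has nonnegative entries with sum $J_2$, so its norm is at most $J_2$. For the middle vector there are two cases. If $m\ge\sqrt{\eta_K}$, then $\|\pi-u\|^2\le\sqrt{\eta_K}\,J_1$ and $(m-m_*)^2\le J_0/4$. If $m<\sqrt{\eta_K}$, then $\|\pi-u\|\le1$ and, for large $K$,
\[
|m-m_*|\le\frac{J_0}{\logit m_*-\logit\sqrt{\eta_K}} .
\]
In both cases the middle vector has norm at most $o(1)J$.
\end{proof}

\section{Proof of Theorem \ref{th:all}}

\begin{proof}
\textbf{Lower bound.} Assume $\Phi_l(0)=0$. Let $j=\lfloor K/2\rfloor$ and $f=K-1-j$, so that $(K-2)/2\le f\le j\le f+1$. Let $F=\{j+2,\dots,K\}$, which has $f$ elements. Consider $\mathcal C(c,\mu)$ with $c=(e_2+\dots+e_{j+1})/j$, and put
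\[
\tau=\frac\mu{1-\mu},\qquad v=e_1-\frac1f\sum_{k\in F}e_k,\qquad v'=v-\tau g .
\]
Then $\|v\|^2=1+1/f$ and $\|g\|^2=1+1/j$ are both at most $K/(K-2)$, and $\langle v,g\rangle=-1$. By (\ref{eq:one}), $NC_1\le\tau/(K-2)$.

A minimizer $U$ of (\ref{eq:oneobj}) exists by coercivity. For $k\in\{1\}\cup F$ we have $c(k)=0$, so $z_k$ occurs in only one term and must minimize $l_k$. Together with minimizers of the remaining losses, these vectors form an optimal classifier for the collapsed configuration $h_{ki}=e_k$. Since $\Phi_l(0)=0$, there is $\alpha_0>0$ such that $U$ acts as multiplication by $\alpha_0$ on zero-sum vectors supported on $\{1\}\cup F$.

Now $Av'=v$, so $Bv'=\alpha_0v\ne0$. Also $B$ acts as multiplication by $\alpha_0$ on the zero-sum vectors supported on $F$. These form a space of dimension $f-1$ that is orthogonal to $v'$. Put $\beta=\sqrt{K-1}/\|B\|_F$ and $\zeta=\beta\alpha_0-1$. Using $\|v'\|\ge\|v\|$,
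\begin{align*}
(K-1)NC_2^2=\|\beta B-\Pi\|_F^2&\ge(f-1)\zeta^2+\frac{\|\zeta v+\tau g\|^2}{\|v'\|^2}\\
&\ge\frac{(f+1)\zeta^2-2\zeta\tau+(1+1/j)\tau^2}{\|v'\|^2}\ \ge\ \frac{\tau^2}{\|v'\|^2}.
\end{align*}
The last step minimizes over $\zeta$ and uses $j\le f+1$. Since $\|v'\|\le(1+\tau)\sqrt{K/(K-2)}$,
\[
NC_2\ge\frac{\sqrt{K-2}}K\cdot\frac\tau{1+\tau}.
\]
Letting $\tau$ increase to $(K-2)\epsilon$ through rational values proves the lower bound.

\textbf{Square loss.} Let $r=z-\Pi e_k$. The normal equations give $\E[rz^\top]=0$, so
\[
K\,\E[rr^\top]=-K\,\E[re_k^\top]\Pi=\Pi-B .
\]
By (\ref{eq:xi}), the classifier $\Pi T$ has loss $NC_1$. Hence $\Pi-B$ is positive semidefinite with trace at most $K\,NC_1$, and so $\|\Pi-B\|_F\le K\,NC_1$. Since $\|\Pi\|_F=\sqrt{K-1}$, this gives $NC_2\le\theta\le\arcsin(K\epsilon/\sqrt{K-1})$.
\end{proof}

\section{Proof of Theorem \ref{th:ce}}

\begin{proof}
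\textbf{A margin bound.} We combine a standard margin comparison \citep{rosset} with the Jensen step of \citet{lu}. Suppose that a classifier $V_0$ has $z(k)-z(j)\ge1$ for every sample and every $j\ne k$. Let $V$ be CE-optimal with $\lambda>0$. Then $V\ne0$, because $V_0$ is a descent direction at zero. Put $R=\|V\|_F/\|V_0\|_F$. The classifier $RV_0$ has the same penalty as $V$, and its loss is at most $\log(1+(K-1)e^{-R})$. The margins $z(k)-z(j)$ of $V$ have average $\alpha$. By Jensen's inequality, the loss of $V$ is at least $\log(1+(K-1)e^{-\alpha})$. Hence
\begin{equation}\label{eq:margin}
\alpha\ge\|V\|_F/\|V_0\|_F>0 .
\end{equation}

\textbf{Part (i).} Give every sample of class $k$ the feature $(k,\tau e_k)\in\R^{1+K}$, with $\tau>0$. The class means are affinely independent and $NC_1=0$. Let $V_0$ be the centered version of the classifier $z(j)=2j\,h(1)-j^2$. Its margins are $(k-j)^2\ge1$, and it does not depend on $\tau$.

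The first feature coordinate contributes a matrix of rank at most one to $B$. The others contribute a matrix of Frobenius norm at most $\tau\|V\|_F$. By (\ref{eq:margin}), $B/\alpha$ is therefore within $\tau\|V_0\|_F$ of a matrix of rank at most one. The trace of such a matrix is at most its Frobenius norm, whereas $\tr(B/\alpha)=K-1$. So
\[
\|B/\alpha\|_F\ge K-1-(1+\sqrt K)\,\tau\|V_0\|_F .
\]
For small $\tau$ this gives $\cos\theta\le1/\sqrt{K-1}+\eta/2$ for all $\lambda>0$. The claim for CE follows from $NC_2^2=2-2\cos\theta$. The claim for LS follows from Theorem~\ref{th:upper}.

\textbf{Part (ii).} Apply Lemma~\ref{lm:main} with $m_0=\eta=1/4$ and $x=1,2,\dots$, and by a diagonal argument let $x\to\infty$ sufficiently slowly with $K$. The resulting configurations have $\|g\|=O(1/\log K)$ and $NC_1=o(K^{-3/2})$. Their LS-optimal classifiers at $\lambda=0$ have $B\neq0$ and $0\le\cot\theta\le o(1)$, so $NC_2\to\sqrt2$.

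For fixed $K$, the LS-optimal classifiers with $\lambda>0$ have norm at most that of any optimal classifier with $\lambda=0$. Their limit points as $\lambda\to0$ are optimal for $\lambda=0$. Since the optimal logits are unique, $NC_2$ is continuous at $\lambda=0$. Choose $\lambda_K$ so that it varies by at most $1/K$ on $[0,\lambda_K]$.

For CE, apply (\ref{eq:margin}) with $V_0=[\Pi,0]/(1-2\|g\|)$. Since $\|B\|_F\le\|V\|_F\|A\|_{\rm op}\le(1+\|g\|)\|V\|_F$, we obtain, for every $\lambda>0$,
\[
\cos\theta\ge\frac{1-2\|g\|}{1+\|g\|}\longrightarrow1 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:net}
Use a configuration of part (ii) as the \emph{inputs} of a linear network $h\mapsto W^\top Gh+b$ of width at least $K$. Train it with LS and weight decay $\lambda$ on all parameters. As $\lambda\to0$, the loss of its global minimizers tends to the optimal loss of an affine classifier. Their logits, and hence $NC_2$, converge to those found above. The within-class deviations of the inputs equal $\Hb\xi$. For the learned features $Gh$, the vector $\xi$ is thus replaced by its orthogonal projection $(G\Hb)^\dagger G\Hb\xi$, so $NC_1$ does not increase. For sufficiently small weight decay, these global minimizers therefore have $NC_1=o(K^{-3/2})$ and $NC_2\to\sqrt2$.
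\end{remark}

\end{document}
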